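\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bphi}{\bar\phi}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\atanh}{atanh}

\title{Multipoint cavity correlations and the exact first correction to the Bethe critical point on $M$-layer lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the critical point of the Ising ferromagnet beyond the Bethe approximation on the $M$-layer lattice, the quenched random $M$-fold cover of a given lattice, as $M\to\infty$. The given lattice may be any infinite vertex-transitive graph that is nonamenable or has polynomial growth of degree at least two. The shift from the Bethe value is an explicit sum over loops divided by $M$. For the cubic lattice, $5\tanh\beta_c=1+(0.1420\ldots+o(1))/M$. For the square lattice, where the loop sum diverges, $3\tanh\beta_c=1+(1+o(1))\log M/(3\pi M)$. We also obtain the corrected equation of state. The proof starts from an exact identity expressing the error of the linearized Bethe equation through cavity correlations of three or more spins.
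\end{abstract}

\section{Introduction}

The Bethe approximation \cite{Bethe} treats the neighbours of a spin as independent once that spin is removed. On a lattice with loops they are correlated, and the approximation predicts ferromagnetic order at too high a temperature. Several schemes correct it for loops \cite{MR,PS,CC}, and the location of the critical point is the standard test of such a scheme.

Montanari and Rizzo \cite{MR} wrote exact relations among the cavity correlations and kept the two-point ones to first order. They obtained a corrected critical point for the hypercubic lattice in three or more dimensions. In two dimensions their correction diverges. Ohzeki \cite{Ohzeki} included multipoint correlations and finite cavity fields. He found numerically that the divergence on the square lattice disappears and that the transition moves towards the exact one. These calculations have no small parameter. They leave open whether a cavity correction is the first term of the true critical point in any controlled limit, and what replaces the divergence.

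The $M$-layer construction \cite{Vontobel,Altieri} supplies such a limit. One takes $M$ copies of the lattice and rewires the copies of each bond at random. The degree and the large-scale geometry are preserved, while short loops acquire a density of order $1/M$. A formal one-loop shift of the critical point was derived in this setting in \cite{APPR}, in a long-distance approximation. It again diverges in two dimensions.

On the rigorous side, the Bethe critical point is a lower bound for $\beta_c$ \cite{Fisher}, and the Bethe free energy is correct on locally tree-like graphs \cite{DM}. The closest quantitative results that we know concern ordinary mean-field theory. For the two-dimensional Kac model, Cassandro, Marra and Presutti \cite{CMP} proved a logarithmic lower bound on the shift. See \cite{BZ} for the ordered phase of that model and for the use of reflection positivity in special cases. Above four dimensions the lace expansion applies to spread-out models \cite{Sakai}. The $M$-layer lattice has strong bonds and quenched disorder, and it is not reflection positive.

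Here we determine the first correction to the infinite-volume critical point of the $M$-layer lattice, with matching upper and lower bounds. One formula covers the vertex-transitive crystal lattices in dimensions two and higher, nilpotent groups of at least quadratic growth, and hyperbolic lattices. The correction comes from the three-point cavity correlation. We prove that it splits into a one-loop term and the cube of a slowly varying field. The first part moves the critical point, and the second gives the equation of state.

\section{Bethe approximation and the $M$-layer lattice}

Let $\cL$ be an infinite, connected, simple, vertex-transitive graph of degree $\Delta\ge3$, with origin $o$. We call its vertices \emph{sites} and its edges \emph{bonds}. We assume that its volume growth is not linear, since otherwise there is no transition for any $M$.

The $M$-layer lattice $G$ has a \emph{fibre} of $M$ vertices above each site. The two fibres above each bond are joined by a uniformly random perfect matching, independently for different bonds. The Ising weight on $G$ is $\exp(\beta\sum_{uv}\sigma_u\sigma_v+h\sum_v\sigma_v)$ with $\beta,h\ge0$, and $t=\tanh\beta$. We write $\av{\cdot}$ for the thermal average and $\E$ for the average over $G$. Using the plus state, put
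\[
m_M(\beta,h)=\E\av{\sigma_v},\qquad \beta_c(M)=\inf\{\beta:m_M(\beta,0)>0\}.
\]
The Bethe approximation iterates the map
\begin{equation}\label{BP}
y\mapsto\tanh\big(h+(\Delta-1)\atanh(ty)\big),
\end{equation}
whose critical point is $t_B=1/(\Delta-1)$.

Let $\Pi$ be the transition matrix of simple random walk on $\cL$, and let $q_\tau=e^{\tau(\Pi-I)}$. By the theorems of Gromov, Trofimov and Varopoulos \cite{Woess}, the growth of $\cL$ is either quadratic or at least cubic. Setting $d=2$ in the first case and $d=3$ in the second, both $\Pi^n(x,y)$ and $q_n(x,y)$ are at most $C(1+n)^{-d/2}$. The scale of the correction is
\[
R=\frac{\log M}{M}\quad(d=2),\qquad R=\frac1M\quad(d=3).
\]
Let $N_n$ count the non-backtracking walks of length $n$ from $o$ to $o$ whose first and last bonds differ. Define
\begin{gather}
W_M=\int_0^M q_\tau(o,o)\,d\tau,\qquad A_M=\frac{(\Delta-2)W_M-(\Delta-1)}{\Delta},\nonumber\\
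A^{\rm sh}=\sum_n\frac{N_nt_B^{2n}}{1+t_B^n},\qquad
\varepsilon_M=\frac{\Delta-2}{\Delta-1}\,\frac{A_M-A^{\rm sh}}{M}.\label{eps}
\end{gather}
Finally, let $m_*(s,\kappa)$ be the largest nonnegative root of
\[
\gamma m^3-\alpha s\,m=\kappa,\qquad \alpha=\frac{\Delta-1}{\Delta},\quad \gamma=\frac{(\Delta-1)(\Delta-2)}{3\Delta^2}.
\]

\begin{theorem}\label{main}
Fix $s\in\mathbb R$ and $\kappa\ge0$, and let
\begin{equation}\label{scaling}
(\Delta-1)\tanh\beta=1+\varepsilon_M+sR,\qquad h=\kappa R^{3/2}.
\end{equation}
\begin{enumerate}
\item[(i)] If $s<0$, then $m_M(\beta,0)=0$ for all large $M$.
\item[(ii)] If $\kappa>0$, then $R^{-1/2}m_M(\beta,h)\to m_*(s,\kappa)$ as $M\to\infty$.
\item[(iii)] If $\cL$ has polynomial growth or is nonamenable, the convergence in (ii) also holds for $\kappa=0$. For these lattices,
\[
(\Delta-1)\tanh\beta_c(M)=1+\varepsilon_M+o(R).
\]
\end{enumerate}
\end{theorem}

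On the square lattice $W_M=\pi^{-1}\log M+O(1)$. On the cubic lattice $W_M\to1.516386\ldots$ and $A^{\rm sh}\approx6\times10^{-5}$. These give the two formulas in the abstract.

For a transient lattice, the generating function of non-backtracking walks gives $A_\infty=\sum_nN_nt_B^n$. The correction is then a sum over loops,
\[
M\varepsilon_M\to\frac{\Delta-2}{\Delta-1}\sum_nN_n\frac{t_B^n}{1+t_B^n}.
\]
This differs from Eq.~(3.17) of \cite{MR} in two respects. Short loops enter nonlinearly. Also, closed walks that leave and return by the same bond are not counted, which gives a factor $(\Delta-1)/\Delta$.

\paragraph{Conventions and standard inequalities.}
From now on \eqref{scaling} holds with $s$ and $\kappa$ in fixed bounded sets. Estimates are uniform in these parameters unless $\kappa$ is said to be fixed. We write $m(v)=\av{\sigma_v}$, $c(u,v)=\av{\sigma_u\sigma_v}$ and $\sigma_A=\prod_{v\in A}\sigma_v$. A semicolon denotes a connected correlation.

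We use the GKS and FKG inequalities \cite{FV} and the GHS inequality $\av{\sigma_u;\sigma_v;\sigma_w}\le0$ \cite{GHS}. We also use Newman's Gaussian inequality \cite{Newman}, with the field represented by a ghost spin. It bounds $\av{\sigma_A}$ by a sum over all ways of splitting $A$ into pairs, with one singleton if $|A|$ is odd. Each pair contributes a factor $c$ and the singleton a factor $m$.

Adding a finite set of edges $E_0$ to a graph $G'$ gives
\begin{equation}\label{add}
\av{F}_{G'+E_0}=\frac{\sum_{E\subset E_0}t^{|E|}\av{F\prod_{ab\in E}\sigma_a\sigma_b}_{G'}}{\sum_{E\subset E_0}t^{|E|}\av{\prod_{ab\in E}\sigma_a\sigma_b}_{G'}},
\end{equation}
where the denominator is at least one. For a single edge, GKS and GHS yield
\begin{equation}\label{one}
0\le m_{G'+ab}(v)-m_{G'}(v)\le m_{G'}(a)\av{\sigma_v;\sigma_b}_{G'}+m_{G'}(b)\av{\sigma_v;\sigma_a}_{G'}.
\end{equation}

\section{Correction to the Bethe approximation}

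\subsection{Exact relation}

Linearizing the Bethe equations gives the operator
\[
(H\sigma)_i=\Big(1+\frac{\Delta t^2}{1-t^2}\Big)\sigma_i-\frac t{1-t^2}\sum_{k\in\partial i}\sigma_k .
\]
It commutes with averaging over fibres. Let $\phi_x$ be the mean spin in the fibre above $x$. On functions of sites,
\[
H=\lambda+D(I-\Pi),\qquad \lambda=\frac{1-(\Delta-1)t}{1+t}=O(R),\qquad D=\frac{\Delta t}{1-t^2}.
\]
Treat the field as an extra neighbour $0$ with $\sigma_0=1$ and $t_0=\tanh h$. Put $t_k=t$ for the other neighbours, $t_S=\prod_{k\in S}t_k$, and
\[
(\hat H\sigma)_i=(H\sigma)_i+\frac{t_0^2\sigma_i-t_0}{1-t_0^2}.
\]
Let $\av{\cdot}^{(i)}$ be the cavity average, in which $i$ is deleted.

\begin{lemma}\label{exact}
Let $F$ not depend on $\sigma_i$, and let $S$ range over the subsets of $\partial i\cup\{0\}$. With $Z_i=\sum_{|S|\,\rm even}t_S\av{\sigma_S}^{(i)}\ge1$,
\begin{align}
\av{(\hat H\sigma)_iF}&=-\frac1{Z_i}\sum_{|S|\,\rm odd}(|S|-1)\,t_S\av{\sigma_SF}^{(i)},\label{odd}\\
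\av{(\hat H\sigma)_i\sigma_iF}&=\av F-\frac1{Z_i}\sum_{|S|\,\rm even}|S|\,t_S\av{\sigma_SF}^{(i)}.\label{even}
\end{align}
\end{lemma}

\begin{proof}
Put $z_k=t_k\sigma_i\sigma_k$. Then $\sigma_i(\hat H\sigma)_i=1-\sum_kz_k/(1+z_k)$, and therefore
\[
\sigma_i(\hat H\sigma)_i\prod_k(1+z_k)=\sum_S(1-|S|)\prod_{k\in S}z_k .
\]
Multiply by $\sigma_iF$ or by $F$, sum over $\sigma_i$, and take the cavity average.
\end{proof}

The sets with $|S|=1$ drop out of \eqref{odd}. The error of the linear equation thus consists of multipoint cavity correlations, all with the same sign.

\subsection{Bounds at the Bethe level}

\begin{lemma}\label{apriori}
The following hold for every realization of $G$ and every subgraph of it, with free boundary conditions or in the infinite-volume plus state.
\begin{enumerate}
\item[(a)] $m(v)\le C\sqrt R$ and $\sum_u\av{\sigma_v;\sigma_u}\le C\sqrt R/h$.
\item[(b)] $\av{\phi_x\sigma_v}\le CR$ for all $x$ and $v$.
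\item[(c)] For every $\eta>0$ there is $r$ such that, for large $M$, $m(v)\le\eta$ even if all spins at distance at least $r$ from $v$ are fixed to $+1$. In particular, $c(u,v)\le\eta$ when $u$ and $v$ are at distance at least $r$ in the subgraph.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{add} and $c(i,k)\ge m(i)m(k)$, adding the edge $ik$ increases $\atanh m(i)$ by at most $\atanh(t\,m(k))$. Remove the edges at a vertex one at a time, then those at its neighbours, and so on. By GKS, $m(v)$ is at most a constant times the $(r-1)$-st iterate of \eqref{BP} started from $1$. At $t=t_B$ and $h=0$ these iterates tend to zero, which proves (c).

The map \eqref{BP} is at most $h+(1+CR)y-y^3/C$ on $[0,1]$, so its fixed points are $O(\sqrt R)$. By GHS, $m(v)$ is concave in $h$, so the susceptibility is at most $m(v)/h$. This proves (a).

For (b), GKS lets us take the plus state on the whole of $G$ and $\kappa\ge1$. Let $v$ lie above $y$, and put $U(x)=\av{\phi_x\sigma_v}$. Lemma~\ref{exact} gives $HU\le\delta_y/M+CR^2$, that is,
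\[
U\le(1+CR)\,\Pi U+C\delta_y/M+CR^2.
\]
Iterate this $n=\lceil1/R\rceil$ times. The last two terms sum to $O(R)$ by the definition of $R$. By (a), $\Pi^nU\le CR+Cn^{-d/2}/(MR)\le CR$.
\end{proof}

\subsection{Corrected equation of state}

We treat two systems together. The first is the plus state on all of $G$. The second, used only for polynomial growth, is the system with free boundary conditions above a ball $\Lambda\subset\cL$. A \emph{boundary} site is a site of $\Lambda$ with a neighbour outside it. A site is \emph{interior} if its distance from the boundary is at least $\xi=R^{-1/2}$. In the first system all sites are interior. Put
\[
f(x)=\E\av{\phi_x},\qquad \mu=\sup_xf(x),\qquad \varrho=R\mu+h .
\]
By Newman's inequality and Lemma~\ref{apriori}(b),
\begin{equation}\label{mom}
\E\av{\phi_{y_1}\cdots\phi_{y_n}}\le C_nR^{n/2}\ \ (n\text{ even}),\qquad
\E\av{\phi_{y_1}\cdots\phi_{y_n}}\le C_nR^{(n-1)/2}\mu\ \ (n\text{ odd}).
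\end{equation}
We keep all errors in odd correlations proportional to $\varrho$. This is what will show that the magnetization is exactly zero in Theorem~\ref{main}(i).

Let $x_1,\dots,x_\Delta$ be the neighbours of $x$. The role of the cavity fields is played by
\[
\Phi_j=\frac{\phi_{x_j}-t\phi_x}{1-t^2},\qquad\text{which satisfy}\qquad t\sum_j\Phi_j=\phi_x-(H\phi)_x .
\]
The next proposition expresses the cavity correlations through fibre averages. Its proof is in the Appendix.

\begin{proposition}\label{cav}
(a) Let $y$ not be a boundary site, and let $n\in\{0,1,2\}$. Then
\[
\E\Big\langle((I-\Pi)\phi)_y\prod_{r=1}^n\phi_{y_r}\Big\rangle=\frac1{DM}\sum_{r=1}^n\delta_{yy_r}\E\Big\langle\prod_{r'\ne r}\phi_{y_{r'}}\Big\rangle+O(\varrho_n),
\]
where $\varrho_0=\varrho$, $\varrho_1=R^2$ and $\varrho_2=R\varrho$.

(b) There are constants $A^{\rm sh}_{jl}\ge0$ with $\sum_{j<l}A^{\rm sh}_{jl}=A^{\rm sh}/2$ such that, at an interior site $x$,
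\[
(Hf)(x)=h-2t^3\sum_{j<l<n}\E\av{\Phi_j\Phi_l\Phi_n}+\frac{2t}M\sum_{j<l}A^{\rm sh}_{jl}\sum_{n\ne j,l}\E\av{\Phi_n}+o(\varrho).
\]

(c) Let $x$ be interior, and let $e$ be a uniformly chosen edge above $xx_j$. The correlation $c^e$ of its endpoints in $G-e$ satisfies $\E c^e=t\sum_{l\ne j}\E\av{\Phi_j\Phi_l}+o(R)$.
\end{proposition}

Next we separate short and long wavelengths. Put $\ell=\log\log M$ and $T=1/(R\ell^2)$. Run the continuous-time walk $X_\tau$ on $\cL$. Let $\zeta$ be an independent exponential time of mean $T$, and let $\zeta'$ be the hitting time of the boundary. Define
\[
p(x,y)=\PP_x(X_\zeta=y,\ \zeta<\zeta'),\qquad \bphi_x=\sum_yp(x,y)\phi_y,\qquad \Gamma=\int_0^\infty e^{-\tau/T}q_\tau\,d\tau .
\]
Dynkin's formula gives
\begin{equation}\label{dynkin}
\phi_x=\bphi_x+T\sum_yp(x,y)((I-\Pi)\phi)_y+\sum_y\PP_x(X_{\zeta'}=y,\ \zeta'\le\zeta)\,\phi_y .
\end{equation}
The heat kernel bound gives
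\begin{equation}\label{l2}
\Gamma(o,o)=W_M+o(MR),\qquad \frac1M\sum_yp(x,y)^2\le\frac{C}{MT^{d/2}}=o(R^2).
\end{equation}
For polynomial growth the heat kernel has Gaussian bounds and is H\"older continuous on the diffusive scale \cite{Delmotte,Woess}. In that case, for $x'$ equal or adjacent to an interior site $x$,
\begin{equation}\label{smooth}
\PP_{x'}(\zeta'\le\zeta)\le Ce^{-\ell/C},\qquad \sum_y|p(x,y)-p(x',y)|=o(1).
\end{equation}
In both systems, therefore, $Tp(x',y)=\Gamma(x',y)+o(MR)$. Let $\bar\Phi_j$ be $\Phi_j$ with $\phi$ replaced by $\bphi$.

\begin{proposition}\label{eos}
At every interior site,
\begin{equation}\label{state}
D(I-\Pi)f(x)-\alpha sRf(x)+2t^3\sum_{j<l<n}\E\av{\bar\Phi_j\bar\Phi_l\bar\Phi_n}=h+o(\varrho).
\end{equation}
\end{proposition}

\begin{proof}
Let $y_1,y_2,y_3$ be equal or adjacent to $x$. First,
\begin{equation}\label{slow}
f(y_r)=f(x)+o(\varrho/R),\qquad \E\av{\bphi_{y_r}}=f(x)+o(\varrho/R).
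\end{equation}
In the plus state this is trivial because $f$ is constant. In a ball it follows from \eqref{dynkin}, \eqref{smooth} and Proposition~\ref{cav}(a) with $n=0$.

In a product of two or three factors $\phi_{y_r}$, substitute \eqref{dynkin} for one factor at a time and apply Proposition~\ref{cav}(a). The errors $T\varrho_1$ and $T\varrho_2$ are $o(R)$ and $o(\varrho)$. The boundary term is negligible by \eqref{mom} and \eqref{smooth}. A contraction with a factor already replaced by $\bphi$ has coefficient $o(R)$, by \eqref{l2} and the Cauchy--Schwarz inequality. What remains is
\begin{align}
\E\av{\phi_{y_1}\phi_{y_2}}&=\frac{\Gamma(y_1,y_2)}{DM}+\E\av{\bphi_{y_1}\bphi_{y_2}}+o(R),\label{wick2}\\
\E\av{\phi_{y_1}\phi_{y_2}\phi_{y_3}}&=f(x)\sum_{r<r'}\frac{\Gamma(y_r,y_{r'})}{DM}+\E\av{\bphi_{y_1}\bphi_{y_2}\bphi_{y_3}}+o(\varrho).\label{wick3}
\end{align}

To sum the contractions, extend $[\phi_y,\phi_z]=\Gamma(y,z)/D$ bilinearly, and put $g=\Gamma(o,o)/D$. Since $(I-\Pi)\Gamma=I-\Gamma/T$, we have $[(H\phi)_y,\phi_z]=\delta_{yz}+o(1)$. Up to errors $o(1)$, it follows that
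\[
t^2\sum_{j,l}[\Phi_j,\Phi_l]=g-1+\frac{\Delta t^2}{1-t^2},\qquad
t^2\sum_j[\Phi_j,\Phi_j]=\frac{\Delta t^2g}{(1+t)^2}+\frac{2t^2}{1-t^2}.
\]
At $t=t_B$ we have $t/(1+t)=1/\Delta$, $t^2/(1-t^2)=1/(\Delta(\Delta-2))$ and $D=(\Delta-1)/(\Delta-2)$. Hence
\[
t^2\sum_{j\ne l}[\Phi_j,\Phi_l]=\frac{\Delta-1}\Delta(g-1)+o(1)=A_M+o(MR).
\]
Insert \eqref{wick3} into Proposition~\ref{cav}(b). Each pair $j<l$ has $\Delta-2$ choices of $n$, and each choice contributes a factor $f(x)/(1+t)$. The total coefficient of $f(x)$ on the left of \eqref{state} is thus
\[
\lambda+\frac{\Delta-2}{\Delta}\,\frac{A_M-A^{\rm sh}}M+o(R)=-\alpha sR+o(R).\qedhere
\]
\end{proof}

To close the equation we need $\bphi$ to be concentrated.

\begin{lemma}\label{conc}
Suppose that, for every $G$, the matrix $\av{\sigma_u;\sigma_v}$ has $\ell^2$ operator norm at most $\chi$. Then
\[
\E\big\langle(\bphi_x-\E\av{\bphi_x})^2\big\rangle\le(\chi+R\chi^2)\,o(R^2).
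\]
\end{lemma}

\begin{proof}
By \eqref{l2}, the coefficients of the spins in $\bphi_x$ have squared norm $o(R^2)$. This bounds the thermal variance by $\chi\,o(R^2)$.

A \emph{switching} exchanges the endpoints of two edges above the same bond. Let $V$ be the set of their four endpoints. In any graph that differs from $G$ only by edges within $V$, the covariance $\av{\bphi_x;\sigma_a}$ with $a\in V$ equals the covariance in $G$ of $\bphi_x$ with a bounded function of the spins in $V$. By FKG it is at most $C\sum_{b\in V}\av{\bphi_x;\sigma_b}_G$. By \eqref{one} and Lemma~\ref{apriori}(a), a switching therefore changes $\av{\bphi_x}$ by at most $C\sqrt R\sum_{b\in V}\av{\bphi_x;\sigma_b}_G$.

The random transposition walk on permutations of $M$ points has spectral gap $2/M$ \cite{DS}. Tensorizing its Poincar\'e inequality over the bonds gives
\[
\operatorname{Var}\av{\bphi_x}\le CR\,\E\sum_v\av{\bphi_x;\sigma_v}^2\le R\chi^2\,o(R^2).\qedhere
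\]
\end{proof}

For fixed $\kappa>0$, Lemma~\ref{apriori}(a) allows $\chi=O(1/R)$, so the variance is $o(R)$. By \eqref{mom} and \eqref{slow}, Eq.~\eqref{state} becomes
\begin{equation}\label{AC}
D(I-\Pi)f(x)-\alpha sRf(x)+\gamma f(x)^3=h+o(R^{3/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take the plus state at $h=0$, so that $f\equiv\mu$. For fixed $y$, the positive function $U=p(\cdot,y)$ satisfies $(1+1/T)U\ge\Pi U$. Let $\theta>0$ be the infimum of $U(x')/U(x)$ over adjacent sites. Applying the inequality at $x'$ gives
\[
\Delta(1+1/T)\ge1/\theta+(\Delta-1)\theta,
\]
so $\theta\ge t_B-o(1)$. Thus $\bar\Phi_j$ is a nonnegative combination of the $\phi_y$, apart from coefficients of total size $o(1)$. By GKS and \eqref{mom}, the cubic term in \eqref{state} is at least $-o(R\mu)$. Hence $-\alpha sR\mu\le o(R\mu)$. For $s<0$ this forces $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
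In the plus state, \eqref{AC} says that $m=R^{-1/2}\mu$ satisfies
\begin{equation}\label{cubic}
\gamma m^3-\alpha s\,m=\kappa+o(1).
\end{equation}
For $\kappa>0$ the limiting equation has exactly one nonnegative root.
\end{proof}

Monotonicity in $h$ now gives the upper bound in (iii). It remains to prove the lower bound for $s>0$.

\begin{proof}[Proof of Theorem~\ref{main}(iii) for nonamenable $\cL$]
The walk on $\cL$ has spectral radius below one, and that of its cover $G$ is no larger. Hence $H\ge1/C$ on $\ell^2(G)$, at the given $t$ and at all smaller values. The generating function of non-backtracking walks on $G$ equals $H^{-1}$ for small $t$. Its coefficients are nonnegative, so by Pringsheim's theorem it converges up to the given $t$.

By GHS, $\av{\sigma_u;\sigma_v}$ is at most the free zero-field correlation. By Fisher's self-avoiding walk bound \cite{Fisher}, this is at most $H^{-1}(u,v)$. Lemma~\ref{conc} therefore applies with $\chi=C$, and \eqref{cubic} holds uniformly for $0<\kappa\le1$.

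The magnetization is concave, hence continuous, for $h>0$. At $\kappa=1$ we have $m>m_*(s,0)$ for large $M$. As $\kappa$ decreases, \eqref{cubic} prevents $m$ from taking any fixed value in $(0,m_*(s,0))$. The plus state is right-continuous at $h=0$, which gives the lower bound.
\end{proof}

\section{Ordered phase on lattices of polynomial growth}

For these lattices the preceding bound on the connected correlations is not available. We instead prove order at zero field in balls of radius of order $\xi$, and then join the balls by a block percolation argument in the style of \cite{Pisztora}. Fix $s>0$ and $0<m_0<m_*(s,0)$. Choose $s_0<s$ and $m_1$ with $m_0<m_1<m_*(s_0,0)$. We show that $m_M(\beta,0)\ge(m_0-o(1))\sqrt R$.

\subsection{Geometry}

The lattice is quasi-isometric to a nilpotent group that maps onto $\mathbb Z^2$ \cite{Woess}. Its balls $B(z,r)$ satisfy volume doubling and the Poincar\'e inequality \cite{CSC}
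\begin{equation}\label{poinc}
\sum_{x,y\in B(z,r)}|\psi_x-\psi_y|\le Cr|B(z,r)|\sum_{\text{bonds }xy\subset B(z,C_0r)}|\psi_x-\psi_y| .
\end{equation}
There is also a Lipschitz map $\pi:\cL\to\mathbb Z^2$ with the following lifting property. For every site $x$ and every $n\in\mathbb Z^2$, some site $y$ within distance $C|\pi(x)-n|+C$ of $x$ has $|\pi(y)-n|\le C$.

Take a maximal $\xi$-separated net containing $o$. Call two net points adjacent if they are within distance $C_1\xi$. Divide $\mathbb Z^2$ into squares whose side is a large multiple of $\xi$. If $C_1$ is large, each net point has an adjacent net point above each of the four squares neighbouring its own. We can then explore a cluster of independent site percolation on the net by testing at most one point above each square. This reproduces site percolation on $\mathbb Z^2$. Hence $o$ lies in an infinite cluster with probability tending to one as the density tends to one, uniformly in $\xi$. This is the covering argument of \cite{BS}, applied to nets as in \cite{CMT}.

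For a net point $z$, let $U\subset U'\subset U''$ be the balls around $z$ with radii $(C_1+1)\xi$, $C_0(C_1+1)\xi$ and $2C_0(C_1+1)\xi$. Put
\[
\Lambda_z=B(z,K\xi),\qquad \Lambda_z^+=B(z,2K\xi),
\]
where $K\ge C_1$ is a large constant. Below, $\Lambda$ is either of these two balls, with free boundary conditions. The temperature parameter in \eqref{scaling} is some $s'\in[s_0,s]$.

\subsection{Order within a ball}

\paragraph{Step 1: a positive field.}
Fix $\kappa>0$. By doubling, a ball of radius $\rho\xi$ has lowest Dirichlet eigenvalue $\lambda_1\le CR/\rho^2$ for $I-\Pi$. Let $w\ge0$ be the eigenfunction, with maximum one. Given $x\in U''$, move the ball by an automorphism so that $w(x)=1$. If $K$ is large compared with $\rho$, the ball consists of interior sites.

Let $y$ minimize $f/w$ over this ball. Then $(I-\Pi)f(y)\le\lambda_1f(y)$ and $f(x)\ge f(y)>0$. For large $M$, Eq.~\eqref{AC} gives $\gamma f(y)^2\ge\alpha s'R-D\lambda_1$. We can thus choose $\rho$ and $K$, independently of $\kappa$, so that
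\[
F_x:=R^{-1/2}f(x)\ge m_1\qquad(x\in U'').
\]
Put $Y_x=R^{-1/2}\bphi_x$. By Lemma~\ref{conc}, \eqref{mom} and \eqref{slow}, $\E\av{Y_x^n}_h=F_x^n+o(1)$ for $n=2,4$.

\paragraph{Step 2: removal of the field.}
We compare the energies at fields $h$ and $0$, in the spirit of Lebowitz \cite{Lebowitz}. By Lemma~\ref{apriori}(a),
\[
0\le\log Z(\beta,h)-\log Z(\beta,0)\le C\kappa R^2M|\Lambda|.
\]
The $\beta$-derivative of this difference is $\sum_e\mathcal D_e$, where $\mathcal D_{uv}=c_h(u,v)-c_0(u,v)\ge0$. The interval $[s_0,s]$ corresponds to an interval of $\beta$ of length of order $R$. Hence some $s'$ in it satisfies
\[
\sum_e\E\mathcal D_e\le C\kappa RM|\Lambda|
\]
for both choices of $\Lambda$. By transitivity, $s'$ does not depend on $z$.

The correlation across an edge $e$ is $(t+c^e)/(1+tc^e)$, so $\mathcal D_e\ge(c^e_h-c^e_0)/C$. Apply Proposition~\ref{cav}(c), \eqref{wick2} and \eqref{smooth} at both fields. The terms containing $\Gamma$ cancel. For edges at the fibre above $x\in U''$ we obtain, on average over those edges,
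\[
\E\mathcal D_e\ge\frac RC\big(\E\av{Y_x^2}_h-\E\av{Y_x^2}_0\big)-o(R).
\]
Thus the mean over $x\in U''$ of $F_x^2-\E\av{Y_x^2}_0$ is at most $C\kappa+o(1)$. Also, GKS gives $\E\av{Y_x^n}_0\le F_x^n+o(1)$ for $n=2,4$.

Now let $\kappa=\kappa_M\to0$ slowly enough that these estimates remain valid. Then
\begin{equation}\label{two}
\frac1{|U''|}\sum_{x\in U''}\E\av{(Y_x^2-F_x^2)^2}_0\to0 .
\end{equation}
From here on the field is zero and $s'=s'(M)$ is the value just chosen.

\paragraph{Step 3: a common sign.}
At interior sites, $(I-\Pi)\bphi=(\phi-\bphi)/T$. Combining this with \eqref{dynkin}, \eqref{l2}, \eqref{smooth} and Proposition~\ref{cav}(a) gives
\[
\E\av{Y_x((I-\Pi)Y)_x}=O(R).
\]
Let $w$ be a cutoff equal to one on $U'$, supported in $U''$, with Lipschitz constant $C/\xi$. Summation by parts gives
\[
\sum_{xy}(w_xY_x-w_yY_y)^2=\Delta\sum_xw_x^2Y_x((I-\Pi)Y)_x+\sum_{xy}Y_xY_y(w_x-w_y)^2 .
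\]
Hence the mean of $\E\av{(Y_x-Y_y)^2}$ over the bonds of $U'$ is $O(R)$.

We use the Modica--Mortola substitution. Let $\theta_x$ be $2Y_x/m_1$ truncated to $[-1,1]$, and put $\psi_x=\theta_x-\theta_x^3/3$. Then
\[
|\psi_x-\psi_y|\le(1-\theta_x^2)|\theta_x-\theta_y|+C|\theta_x-\theta_y|^2 .
\]
By \eqref{two}, $1-\theta_x^2$ tends to zero in mean square, on average over $x$. By Cauchy--Schwarz, the mean of $\E\av{|\psi_x-\psi_y|}$ over the bonds of $U'$ is $o(1/\xi)$. Inequality \eqref{poinc} now shows that $Y_x$ and $Y_y$ have the same sign with probability $1-o(1)$, on average over $x,y\in U$. Together with \eqref{two}, this gives a single random sign $\epsilon$ such that
\begin{equation}\label{sign}
\frac1{|U|}\sum_{x\in U}\E\av{|Y_x-\epsilon F_x|}\to0 .
\end{equation}

\subsection{Percolation of the ordered balls}

Let $z'$ be equal or adjacent to $z$. Let $S_{z'}$ and $\bar F_{z'}\ge m_1$ be the means of $Y_x$ and $F_x$ over $B(z',\xi)\subset U$. By \eqref{sign} and \eqref{mom}, $S_{z'}-\epsilon\bar F_{z'}\to0$ in all moments.

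In the random-cluster representation \cite{Grimmett}, $S_{z'}=\sum_{\mathcal C}\epsilon_{\mathcal C}\,w_{z'}(\mathcal C)$. The signs $\epsilon_{\mathcal C}$ of the clusters are independent and fair. The \emph{weight} $w_{z'}(\mathcal C)\ge0$ is the sum of the coefficients in $S_{z'}$ of the spins of $\mathcal C$. With $Q=\sum_{\mathcal C}w_{z'}(\mathcal C)^2$, and with expectations over all randomness,
\[
\E(Q-\bar F_{z'}^2)^2+2\,\E\Big(Q^2-\sum_{\mathcal C}w_{z'}(\mathcal C)^4\Big)=\E(S_{z'}^2-\bar F_{z'}^2)^2\to0 .
\]
So, with probability $1-o(1)$, one cluster has weight $\bar F_{z'}+o(1)$ and the squared weights of the others sum to $o(1)$. Moreover,
\[
\E\sum_{\mathcal C}w_z(\mathcal C)w_{z'}(\mathcal C)=\E S_zS_{z'}=\bar F_z\bar F_{z'}+o(1).
\]
If the dominant clusters for $z$ and $z'$ differ, the sum on the left is $o(1)$. They therefore coincide with probability $1-o(1)$.

Given $G$, couple the free random-cluster configurations $\omega_\Lambda$ above all finite sets $\Lambda$ by running the heat-bath dynamics from the past with common randomness \cite{HJL}. Then $\omega_\Lambda$ increases with $\Lambda$, and it depends only on the matchings and the randomness above $\Lambda$. Call a net point $z$ \emph{good} if both of the following hold.
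\begin{enumerate}
\item The configuration $\omega_{\Lambda_z}$ has a cluster $\mathcal C_z$ with $w_z(\mathcal C_z)\ge m_0$.
\item In $\omega_{\Lambda_z^+}$, only one cluster has $w_{z'}\ge m_0$ for some $z'$ equal or adjacent to $z$.
\end{enumerate}
In each condition the weights are those of the ball concerned. They increase with the ball, because $p$ does.

If $z$ and $z'$ are adjacent, then $\Lambda_z\cup\Lambda_{z'}\subset\Lambda_z^+$. If both are good, $\mathcal C_z$ and $\mathcal C_{z'}$ therefore lie in the same cluster of $\omega_{\Lambda_z^+}$. Each net point is good with probability $1-o(1)$. By doubling, the dependency graph of these events has bounded degree. By \cite{LSS}, the good points dominate independent percolation of density $1-o(1)$.

Hence, with probability $1-o(1)$, the cluster $\mathcal C_o$ lies in an infinite cluster of $\bigcup_\Lambda\omega_\Lambda$. The probability that a given vertex lies in such a cluster is at most the averaged plus magnetization \cite{Grimmett}. The coefficients of the spins in $S_o$ are deterministic and sum to at most $R^{-1/2}$. It follows that $m_M\ge(m_0-o(1))\sqrt R$ at the parameter $s'$, and by GKS also at $s$. This completes the proof of Theorem~\ref{main}. \qed

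\section{Discussion}

For large $M$, a first-order cavity correction gives the true critical point to accuracy $o(R)$ on every lattice covered by Theorem~\ref{main}(iii). This includes dimensions two and three, where the critical exponents are not expected to be classical. The reason is that the shift comes from wavelengths shorter than $\xi$, and there the three-point cavity correlation factorizes as in \eqref{wick3}.

On the square lattice the sum over loops is cut off at length $M^{1+o(1)}$. This turns the divergence of \cite{MR} into a logarithm with an exact coefficient. It supports, in a controlled limit, the observation of \cite{Ohzeki} that the correction is finite near the corrected transition.

Our theorem says nothing about $M=1$, or about the $\pm J$ model also tested in \cite{Ohzeki}, where the correlation inequalities fail. For amenable lattices of superpolynomial growth we have proved only parts (i) and (ii), so the matching upper bound on $\beta_c$ remains open there.

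\appendix
\section{Evaluation of the cavity correlations}

We prove Proposition~\ref{cav}. The tool is the switching method for random regular graphs.

\subsection{Conditioning on a few edges}

\begin{lemma}\label{surgery}
Let $E_0$ be a set of at most $n$ edges with $\PP(E_0\subset G)>0$. For every vertex $v$ and site $y$,
\[
\E[m(v)\mid E_0\subset G]\le C_n\mu,\qquad
\big|\E[\av{\phi_y}\mid E_0\subset G]-f(y)\big|\le C_nR\mu .
\]
\end{lemma}

\begin{proof}
Insert the edges of $E_0$ into $G$ by successive switchings. The resulting graph $G_1$ has the conditional law. It differs from $G$ only within the set $V$ formed by the endpoints of $E_0$ and their neighbours in $G$. Relabelling symmetry within fibres gives $\E m(v)\le\mu$ for every fixed $v$. By GKS, adjacent magnetizations differ by a factor of at most $1/t$. Hence $\E\max_Vm_G\le C_n\mu$.

Both $G$ and $G_1$ arise from $G\cap G_1$ by adding at most $2n$ edges. By \eqref{one}, each addition increases any magnetization by at most $2\max_Vm$, so it at most triples $\max_Vm$. By \eqref{one} and Lemma~\ref{apriori}(b), it increases $\av{\phi_y}$ by at most $CR\max_Vm$. Both claims follow.
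\end{proof}

\subsection{A cavity with spare edges}

Fix a non-boundary site $x$. Choose $i$ uniformly above $x$, and let $k_j$ be its neighbour above $x_j$. For each $j$, independently choose $u_j\ne i$ uniformly above $x$, and let $e_j=u_jk_j'$ be its edge towards $x_j$. Delete the edges $e_j$ and all edges at $i$, and call the result $G^\circ$. We mark averages in $G^\circ$ by a circle.

We call the $3\Delta$ labels $k_j,k_j',u_j$ the \emph{ends}. Switching $ik_j$ with $e_j$ preserves the joint law and the graph $G^\circ$. Thus, for each $j$ separately,
\begin{equation}\label{swap}
k_j\text{ and }k_j'\text{ may be exchanged in any expectation computed in }G^\circ.
\end{equation}

Explore $G$ to depth $r$ from the ends, revealing one edge at a time. A \emph{collision} is a step that reaches a vertex already seen, or a repetition among the $u_j$. At least one collision has probability $O_r(1/M)$, and at least two have probability $O_r(1/M^2)$. Without collisions, the explored neighbourhoods of the ends in $G^\circ$ are disjoint trees. Each collision merges at most two components.

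Let $c_1\ge c_2$ be the two largest of the numbers $c^\circ(a,b)$, taken over the pairs of distinct labels.

\begin{lemma}\label{small}
Let either $w=\nu=1$, or $w=m^\circ(v)$ and $\nu=\mu$. Here $v$ is an end or an independent uniform vertex of a given fibre. Then
\[
\E[c_1w]\le CR\nu,\qquad \E[c_1c_2w]=o(R\nu).
\]
\end{lemma}

\begin{proof}
Divide the ends into the groups $\{k_1,\dots,k_\Delta\}$ and $\{u_j,k_j'\}$, $1\le j\le\Delta$. To bound $\E[c^\circ(a,b)w]$, we may assume by \eqref{swap} that $a$ and $b$ lie in different groups. One of them, say $b$, is not in the group of $v$. Given $G$, $v$ and the other groups, $b$ takes each value in its fibre with probability at most $C/M$. Bound the correlations in $G^\circ$ by those in $G$, and apply Lemma~\ref{apriori}(b). This proves the first claim.

Take $\eta$ and $r$ as in Lemma~\ref{apriori}(c). If $c_2>\eta$, two different pairs of ends are within distance $r$ in $G^\circ$, which requires two collisions. Conditioning on the explored edges and using Lemma~\ref{surgery}, we obtain
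\[
\E[c_1c_2w]\le C\eta R\nu+C_r\nu/M^2 .
\]
Let $M\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cav}(a)]
Take $x=y$, and represent each $\phi_{y_r}$ by an independent uniform vertex $v_r$. Apply Lemma~\ref{exact}, and use \eqref{add} to bound cavity correlations by sums of correlations in $G^\circ$. Expand these by Newman's inequality. Averaging a pair that contains some $v_r$ gives a factor $CR$, by Lemma~\ref{apriori}(b).

Consider a term of \eqref{odd} with $0\notin S$. It contains at least three ends. For $n=0$, every splitting contains a pair of ends and a singleton, which gives $O(R\mu)$ by Lemma~\ref{small}. For $n=1$, it contains a pair with $v_1$ and a pair of ends, which gives $O(R^2)$. For $n=2$, it contains a singleton together with either two pairs involving the $v_r$, or one such pair and a pair of ends. This gives $O(R^2\mu)$.

Terms containing $t_0$ are $O(h)$, $O(h\sqrt R)$ and $O(hR)$ in the three cases. The event $v_r=i$ has probability $\delta_{yy_r}/M$. On it, the first term of \eqref{even} gives the stated main term. The remaining terms of \eqref{even} are $O(\varrho_n)$ by the same counting, since $1/M\le R$. The event $v_1=v_2=i$ contributes $O(\mu/M^2)$. Finally, replacing $H$ by $D(I-\Pi)$ costs $O(\varrho_n)$ by \eqref{mom}.
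\end{proof}

\subsection{Reduction to fibre averages}

Now let $x$ be interior, and let $\mm$ be the largest value of $m^\circ$ on the ends. Call a term \emph{negligible} if it is $O(c_1c_2\mm+R^2\mm+hc_1)$ in an odd correlation, or $O(c_1c_2+R^2)$ in an even one. By Lemma~\ref{small}, its expectation is $o(\varrho)$ or $o(R)$, respectively.

By Newman's inequality, a correlation of four or more ends is negligible. The spin at $i$ is isolated in $G^\circ$ and has mean $t_0$. In the expansions below, all terms containing this factor are negligible.

Let $J\subset\{1,\dots,\Delta\}$ have two or three elements. Restoring the edges $e_j$ by \eqref{add} shows that
\[
\Big\langle\prod_{j\in J}\sigma_{k_j}\Big\rangle^{(i)}-\Big\langle\prod_{j\in J}\sigma_{k_j}\Big\rangle^{\circ}
\]
is negligible. Next put
\[
X_j=\frac{\sigma_{k_j'}}{1+t\sigma_{u_j}\sigma_{k_j'}}=\frac{\sigma_{k_j'}-t\sigma_{u_j}}{1-t^2}.
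\]
The denominator of $X_j$ cancels the weight of $e_j$. By \eqref{add}, $\av{\prod_{j\in J}X_j}_G$ is therefore nonnegative, and it differs negligibly from $\av{\prod_{j\in J}\sigma_{k_j'}}^\circ$. Indeed, apart from terms with $t_0$, every nonconstant term in the denominator of \eqref{add} contains some $u_j$ or $k_j$. It thus supplies a pair different from those among the $k_j'$.

The law of $(u_j)_{j\in J}$ has density $1+O(1/M)$ with respect to independent uniform vertices. Under the latter law, $X_j$ averages to $\Phi_j$. Using \eqref{swap} and \eqref{mom}, we conclude that
\begin{equation}\label{replace}
\E\Big\langle\prod_{j\in J}\sigma_{k_j}\Big\rangle^{\circ}=\E\Big\langle\prod_{j\in J}\Phi_j\Big\rangle+
\begin{cases}o(R),&|J|=2,\\ o(\varrho),&|J|=3.\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{cav}(c)]
For $e=ik_j$, Eq.~\eqref{add} gives $c^e=t\sum_{l\ne j}c^\circ(k_j,k_l)$ up to negligible terms. Apply \eqref{replace}.
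\end{proof}

\subsection{Short loops}

\begin{proof}[Proof of Proposition~\ref{cav}(b)]
Take $F=1$ in \eqref{odd}. Only the sets $S$ consisting of three actual neighbours give terms that are not negligible. In view of \eqref{replace}, it remains to account for the factor $1/Z_i$, where
\[
Z_i=1+t^2\sum_{j<l}c^\circ(k_j,k_l)+O(c_1c_2+R^2).
\]
Put $\Psi(c)=t^2c^2/(1+t^2c)$. Up to negligible terms,
\begin{equation}\label{Zpart}
\Big(1-\frac1{Z_i}\Big)\av{\sigma_{k_1}\sigma_{k_2}\sigma_{k_3}}^\circ=\Psi(c^\circ(k_1,k_2))\,m^\circ(k_3)+\text{two cyclic permutations}.
\end{equation}
To see this, suppose first that $c_1$ is attained by $(k_1,k_2)$. GKS and Newman's inequality then show that the three-point function is $c_1m^\circ(k_3)+O(c_2\mm)$, and \eqref{Zpart} follows. The other two pairs are treated in the same way. If $c_1$ is attained by none of these three pairs, both sides are negligible.

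Let $N_n(1,2)$ count the closed non-backtracking walks of length $n$ that leave $x$ towards $x_1$ and return from $x_2$. We claim that
\begin{equation}\label{loops}
\E\big[\Psi(c^\circ(k_1,k_2))\,m^\circ(k_3)\big]=\frac1M\sum_nN_n(1,2)\,\Psi(t^{n-2})\,\E\av{\Phi_3}+o(R\mu).
\end{equation}
By \eqref{swap} we may replace $k_3$ by $k_3'$. Take $\eta$ and $r$ as in Lemma~\ref{apriori}(c). Since $\Psi(c)\le c^2$, the event that $k_1$ and $k_2$ are at distance at least $r$ in $G^\circ$ contributes $O(\eta R\mu)$.

For $n-2<r$, let $\mathcal E_n$ be the event that this distance equals $n-2$. Explore to a much larger depth $r'$. By Lemma~\ref{surgery}, the event of two or more collisions contributes $O_{r'}(\mu/M^2)$. On the rest of $\mathcal E_n$, the explored neighbourhood of the path from $k_1$ to $k_2$ is a tree, and $k_3'$ is far from all other ends.

By Lemma~\ref{apriori}(c), the branches of that tree act on the path as small fields, even with plus boundary conditions. Hence $c^\circ(k_1,k_2)=t^{n-2}+O_r(\eta')$, where $\eta'\to0$ as $r'\to\infty$. Moreover,
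\[
\av{X_3}_G=\frac{m_{G-e_3}(k_3')}{1+t\,c_{G-e_3}(u_3,k_3')} .
\]
By \eqref{one} and Lemma~\ref{apriori}(c), this differs from $m^\circ(k_3')$ by at most $C\eta'$ times the largest magnetization in $G$ of an end. The event $\mathcal E_n$ is determined by the exploration to depth $r$. Lemma~\ref{surgery} therefore bounds the total effect of these two replacements by $C_r\eta'\mu/M$.

Unless there are two collisions, the indicator of $\mathcal E_n$ equals the number $\mathcal N_n$ of $n$-cycles of $G$ through $ik_1$ and $ik_2$. This number does not depend on $u_3$. Averaging over $u_3$ replaces $X_3$ by $\Phi_3$, at a total cost $O_r(\mu/M^2)$. Applying Lemma~\ref{surgery} to each possible cycle gives
\[
\E[\mathcal N_n\av{\Phi_3}]=\E\mathcal N_n\,\big(\E\av{\Phi_3}+O_r(R\mu)\big).
\]
Each walk counted by $N_n(1,2)$ lifts from $i$ to a simple cycle with probability $(1+o(1))/M$. Hence $\E\mathcal N_n=(N_n(1,2)+o(1))/M$. Let $M\to\infty$, then $r'\to\infty$, and then $\eta\to0$ with $r\to\infty$. The series converges geometrically because $N_n\le\Delta(\Delta-1)^{n-1}$. This proves \eqref{loops}.

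Finally, $t^2\Psi(t^{n-2})=t^{2n}/(1+t^n)$ and $\sum_{j<l}N_n(j,l)=N_n/2$. Equations \eqref{odd}, \eqref{replace}, \eqref{Zpart} and \eqref{loops} give part (b), with
\[
A^{\rm sh}_{jl}=\sum_nN_n(j,l)\frac{t_B^{2n}}{1+t_B^n}.\qedhere
\]
\end{proof}

\end{document}
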